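# Fourth and sixth order Jarratt-type methods at regular nondifferentiable roots of piecewise smooth and composite systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Jarratt-type families of Hueso, Martínez and Teruel reach order four with one function value and two Jacobians, and order six with one more value, when the system is smooth at the root. In this work we remove differentiability at the root. We consider piecewise $C^4$ systems and composite systems, built from analytic functions, norms, maxima, eigenvalues and projections onto second-order and semidefinite cones. The root is assumed regular, as in the nonsmooth Newton method. Each iterate receives a small shift along a fixed direction; almost any direction and any sufficiently large coefficient will do.

The first family then keeps order four with the same three evaluations. The second keeps order six for piecewise $C^4$ systems. For composite systems a variant has order five, and in dimension at least three no other use of the second function value is uniformly better. With one value and $m$ Jacobians we obtain order $2m$ for composite and piecewise $C^{2m}$ systems, and order $1+(2m-1)/q$ at regular roots of Lipschitz subanalytic systems whose Puiseux exponents have a known denominator $q$.

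**keywords:** Nonlinear systems, nonsmooth equations, iterative methods, convergence order, optimal methods, efficiency.

## 1 Introduction

High order methods for a nonlinear system $F(x)=0$ are usually analyzed by Taylor expansion at the root $\alpha$. Many systems have no such expansion. For example, complementarity problems written with the minimum function, the Fischer–Burmeister function or a conic projection are in general not differentiable at a degenerate solution.

In the smooth case, Jarratt [2] obtained order four from one value and two derivatives, and Brent [3] obtained order $2m$ from one value and $m$ derivatives of a scalar function. Versions of Jarratt's idea for systems appear in [4, 5], among others. Hueso, Martínez and Teruel [1] generalized [4] to a family of order four and, with a second function value, to a family of order six. By Colbrook's proof of the Kung–Traub conjecture [6], order four is maximal for three evaluations without memory, even for analytic scalar equations.

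At a nondifferentiable root, Newton's method converges quadratically for regular piecewise smooth systems [7] and strongly semismooth systems [8, 9], including those built from the semidefinite projection [10]. For Lipschitz subanalytic systems its order is $1+\gamma$ for some $\gamma>0$ [11]. Higher orders are available for degenerate linear complementarity problems through the structure of the central path [12]. We know of no published result that gives order four with three evaluations at a nondifferentiable root.

In this work we prove such a result for the family of [1]. The two Jacobians lie on a parabola issuing from the root, and Jarratt's formula is a quadrature rule along that parabola. It therefore needs smoothness only in polar coordinates about the root, and only near one direction. A small shift keeps the iterates near that direction. The link between optimal nodes and Gaussian quadrature is taken from [3]. Confining the iterates to a cone is an idea from the theory of singular roots [13, 14].

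Section 2 presents the methods and their orders under a directional hypothesis. Section 3 studies efficiency and optimality. Section 4 verifies the hypothesis for the classes above and works out two examples, and section 5 contains the conclusions.

## 2 New families of iterative methods

Let $F$ be continuous near $\alpha\in\mathbb R^n$, with $F(\alpha)=0$ and

$$\|x-\alpha\|\le C_1\|F(x)\|\quad\text{near }\alpha. \tag{1}$$

Norms are Euclidean. We write $F'(x)$ for the matrix supplied to the method at $x$, such as the Jacobian of $F$ or of an active smooth piece. For a unit vector $d$ and $0<\delta<1$, put
$$K_\delta=\{tw:\ t>0,\ \|w-d\|<\delta\}.$$

**Definition.** Let $q\ge1$ be an integer and $p\ge1+1/q$. Condition $\mathcal C(p,q)$ holds in the direction $d$ if, for some $\delta$, there is a finite sum $P=P_0+P_1+\cdots$ of $C^\infty$ maps $K_\delta\to\mathbb R^n$ such that:

- $P_j$ is positively homogeneous of degree $1+j/q$;
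- $P_0'(d)$ is invertible;
- as $h\to0$ in $K_\delta$,

$$F(\alpha+h)=P(h)+O(\|h\|^p),\qquad F'(\alpha+h)=P'(h)+O(\|h\|^{p-1}). \tag{2}$$

The $P_j$ need not be polynomials, and $P_0$ need not be linear. By shrinking $\delta$, we assume that $(P_0')^{-1}$ and each derivative of each $P_j$ are bounded on $K_\delta\cap\{1/2\le\|w\|\le2\}$. We put $K=K_{\delta/2}$.

All estimates below refer to
$$x=\alpha+h,\qquad h\in K,\qquad e=\|h\|\to0,\qquad \varepsilon=e^{1/q},$$
and are uniform in the direction of $h$. Euler's identity $P_0(h)=P_0'(h)h$ and (2) show that $F'(x)^{-1}$ is bounded, that $\|F(x)\|$ is comparable with $e$, and that

$$v=v(x):=F'(x)^{-1}F(x)=h+O(e\varepsilon). \tag{3}$$

We consider the family

$$y=x-\tfrac23v,\qquad H=F'(x)^{-1}F'(y),\qquad T_4(x)=x-G_s(H)v, \tag{4}$$

where $G_s$ is a rational function, regular at $1$, with

$$G_s(1)=1,\qquad G_s'(1)=-\tfrac34,\qquad G_s''(1)=\tfrac94. \tag{5}$$

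This includes every member of the fourth order family of [1], namely
$$G_s(H)=\tfrac{5-8s_2}{8}I+s_2H^{-1}+\tfrac{s_2}{3}H+\tfrac{9-8s_2}{24}H^{-2}.$$

Given a step $T$, an exponent $\rho>1$ and an initial guess $\bar x\ne\alpha$, the *shifted iteration* is

$$x_0=\bar x+L\|F(\bar x)\|\,d,\qquad x_{k+1}=T(x_k)+L\|v(x_k)\|^\rho\,d. \tag{6}$$

The coefficient $L$ is either a constant, or $\log(1/\|F\|)$ evaluated at the point being updated. The second choice requires no information about the system.

**Lemma 1** *Assume (1) and $\mathcal C(p,q)$. Suppose there are constants $C_0$ and $L_1\ge1$ such that*
$$\|T(x)-\alpha\|\le C_0\sqrt L\,e^\rho$$
*whenever $h\in K$, $e$ is small and $L_1\le L\le1/e$. Let $L$ be a sufficiently large constant, or the logarithmic choice. Then, for every $\bar x$ close enough to $\alpha$, iteration (6) is well defined and converges to $\alpha$, and $e_k=\|x_k-\alpha\|$ satisfies*

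$$e_{k+1}\le2^{\rho+1}L\,e_k^\rho. \tag{7}$$

*Thus a constant $L$ gives Q-order at least $\rho$. The logarithmic choice gives $e_k\le e_0^{\rho^k/2}$, hence R-order at least $\rho$.*

**Proof:** By (1), $x_0-\alpha=L\|F(\bar x)\|(d+\eta)$ with $\|\eta\|\le C_1/L$. So $x_0\in\alpha+K$ for large $L$, and $x_0\to\alpha$ as $\bar x\to\alpha$.

Suppose that $x_k\in\alpha+K$ is close to $\alpha$. By (3), $e_k/2\le\|v\|\le2e_k$, and therefore
$$x_{k+1}-\alpha=L\|v\|^\rho(d+\eta),\qquad \|\eta\|\le2^\rho C_0/\sqrt L.$$
For large $L$ we have $\|\eta\|<\delta/2$. Then $x_{k+1}\in\alpha+K$, inequality (7) holds, and $e_{k+1}\ge e_k^\rho$. For small $e_0$, induction gives $e_{k+1}\le e_k/2$ for all $k$.

With the logarithmic choice, $a_k=\log(1/e_k)$ satisfies $\rho a_k-2\log a_k\le a_{k+1}\le\rho a_k$. Hence, for large $a_0$,
$$\rho^{-k}a_k\ge a_0-2\sum_{j\ge0}\rho^{-j-1}\log(\rho^ja_0)\ge a_0/2.\qquad\square$$

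We say that the shifted iteration *has order $\rho$* when the conclusions of Lemma 1 hold.

Taylor expansion at $\alpha$ is replaced by the next lemma. Although $F''$ may be as large as $1/e$ near $x$, along suitable arcs that start at the root $F$ behaves like a smooth map.

**Lemma 2** *Assume $\mathcal C(p,q)$. Let $w(c)$ be a vector polynomial, depending on $x$, with $w(1)=h/e$ and $w^{(k)}=O(\varepsilon^k)$ on $[0,1]$ for every $k\ge1$. Put $\gamma(c)=\alpha+ec^qw(c)$. Then, for $0<c\le1$,*

$$F'(\gamma(c))=\Psi(c)+O(e^{p-1}),\qquad \Psi(0)=P_0'(w(0)),\qquad \Psi^{(k)}=O(\varepsilon^k), \tag{8}$$

*where $\Psi$ is smooth on $[0,1]$. In particular $F'(\gamma(c))=F'(x)+O(\varepsilon)$.*

*Suppose also that a fixed rule $\int_0^1c^{q-1}g(c)\,dc\approx\sum_ib_ig(c_i)$, with nodes in $(0,1]$, is exact for degrees less than $r$, where $1+r/q\le p$. Then*

$$F(x)=\sum_ib_ic_i^{1-q}F'(\gamma(c_i))\gamma'(c_i)+O(e\varepsilon^r). \tag{9}$$

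**Proof:** Since $w(c)=h/e+O(\varepsilon)$, the vector $w(c)$ stays in the part of $K_\delta$ where the derivatives of the $P_j$ are bounded. By homogeneity,
$$P(\gamma(c)-\alpha)=ec^q\Phi(c),\qquad \Phi(c)=\sum_j(\varepsilon c)^jP_j(w(c)),$$
$$P'(\gamma(c)-\alpha)=\Psi(c):=\sum_j(\varepsilon c)^jP_j'(w(c)).$$
The $k$-th derivatives of $(\varepsilon c)^j$ and of $w(c)$ are $O(\varepsilon^k)$. By the chain and product rules, so are those of $\Phi$ and $\Psi$. With (2), this proves (8).

The derivative of $ec^q\Phi(c)$ is $c^{q-1}g(c)$, where $g=e(q\Phi+c\Phi')$ and $g^{(r)}=O(e\varepsilon^r)$. The rule integrates the Taylor polynomial of $g$ of degree $r-1$ exactly, so
$$P(h)=\int_0^1c^{q-1}g(c)\,dc=\sum_ib_ig(c_i)+O(e\varepsilon^r).$$
Here $g(c_i)=c_i^{1-q}P'(\gamma(c_i)-\alpha)\gamma'(c_i)$ and $\gamma'=O(e)$. Replacing $P$ and $P'$ by $F$ and $F'$ adds an error $O(e^p)$, which gives (9). $\square$

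We can now extend Theorem 1 of [1].

**Theorem 1** *Assume (1) and $\mathcal C(4,1)$ in the direction $d$. For every weight satisfying (5),*
$$T_4(x)-\alpha=O(e^4),\qquad h\in K,$$
*and the shifted iteration (6) with $T=T_4$ and $\rho=4$ has order four.*

**Proof:** Define $w$ by $ew(c)=h+3(c-1)(v-h)$, and put $\gamma(c)=\alpha+ecw(c)$. By (3), $w'=O(e)$, so Lemma 2 applies. Direct substitution gives
$$\gamma(1)=x,\qquad \gamma(\tfrac13)=y,\qquad \gamma'(1)=3v-2h,\qquad \gamma'(\tfrac13)=2h-v.$$
The Radau rule $\frac14g(1)+\frac34g(\frac13)$ is exact for degree two. Multiplying (9), with $r=3$, by $F'(x)^{-1}$, we get
$$v=\tfrac14(3v-2h)+\tfrac34H(2h-v)+O(e^4),$$
that is,
$$(6H-2I)h=(3H+I)v+O(e^4).$$
By (8), $E=H-I$ is $O(e)$. Hence
$$h=(4I+6E)^{-1}(4I+3E)v+O(e^4)=\left(I-\tfrac34E+\tfrac98E^2\right)v+O(e^4).$$
By (5), the right-hand side is $G_s(H)v+O(e^4)$. Lemma 1 completes the proof. $\square$

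If $\mathcal C(4,1)$ holds in every direction, finitely many cones cover $\mathbb R^n\setminus\{0\}$ and no shift is needed. This applies to a $C^4$ system with $F'(\alpha)$ invertible, which is the case treated in [1].

Next we add a third step, from a point $z$ to be specified:

$$z\longmapsto z-G_t(H)F'(y)^{-1}F(z),\qquad G_t(1)=1,\quad G_t'(1)=-\tfrac12, \tag{10}$$

where $G_t$ is rational and regular at $1$. The coefficients of Theorem 2 of [1] satisfy these conditions for $G_t=t_1I+t_2H^{-1}+t_3H+t_4H^{-2}$. (Formula (15) of [1] is printed with $H$ and $H^{-1}$ interchanged.)

**Theorem 2** *Assume (1) and $\mathcal C(4,1)$ in the direction $d$.*

*(a) Let $T_6(x)$ be the result of (10) for $z=T_4(x)+\sqrt L\,\|v\|^4d$. If $P_0$ is linear, the shifted iteration with $T=T_6$ and $\rho=6$ has order six.*

*(b) Let $T_5(x)$ be the result of (10) for $z=T_4(x)+\|v\|^2v$. For any $P_0$, the shifted iteration with $T=T_5$ and $\rho=5$ has order five.*

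**Proof:** Keep the arc of the preceding proof and put $A=P_0'(w(0))$. Linear extrapolation of (8) from $c=1$ and $c=1/3$ to $c=0$ gives
$$A=\tfrac32F'(y)-\tfrac12F'(x)+O(e^2)=F'(x)\left(I+\tfrac32E\right)+O(e^2).$$
Consequently,

$$G_t(H)F'(y)^{-1}=\left(I-\tfrac12E\right)(I-E)F'(x)^{-1}+O(e^2)=A^{-1}+O(e^2). \tag{11}$$

(a) For large $L\le1/e$, Theorem 1 gives $z\in\alpha+K$ and $z-\alpha=O(\sqrt L\,e^4)$, with constants independent of $L$. Since $P_0$ is linear,
$$F(z)=A(z-\alpha)+O(\|z-\alpha\|^2).$$
By (11), $T_6(x)-\alpha=O(\sqrt L\,e^6)$.

(b) By (3) and Theorem 1, $z-\alpha=e^3(w(0)+\eta)$ with $\eta=O(e)$. Expanding $P_0$ at $w(0)$ and using $P_0(w(0))=Aw(0)$, we obtain
$$F(z)=e^3P_0(w(0)+\eta)+O(e^6)=A(z-\alpha)+O(e^5).$$
By (11), $T_5(x)-\alpha=O(e^5)$.

In both cases Lemma 1 applies. $\square$

For a $C^4$ system with $F'(\alpha)$ invertible, the expansion of $F(z)$ in (a) holds in every direction. The shifts can then be omitted, and we recover the order six of [1].

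For nonlinear $P_0$, order six can still be reached with four evaluations, by making the last one a Jacobian. We give the construction for $m$ Jacobians and any $q$.

Let $c_1=1$ and $c_2,\dots,c_m\in(0,1)$ be the nodes of the Radau rule for the weight $c^{q-1}$ on $[0,1]$, which is exact for degree $2m-2$. For $j\le m$, let $b_{j1},\dots,b_{jj}$ be the interpolatory weights on the first $j$ nodes. Define
$$\lambda_{ji}(c)=\Big(\frac c{c_i}\Big)^q\prod_{l\le j,\ l\ne i}\frac{c-c_l}{c_i-c_l},\qquad \gamma_j(c;z)=z+\sum_{i\le j}\lambda_{ji}(c)(y_i-z).$$
Start with $y_1=x$. For $j=1,\dots,m$, evaluate $F'(y_j)$ and solve for $z_j$ the linear system

$$F(x)=\sum_{i\le j}b_{ji}c_i^{1-q}F'(y_i)\,\gamma_j'(c_i;z_j). \tag{12}$$

If $j<m$, set $y_{j+1}=\gamma_j(c_{j+1};z_j)$. The result of the step is $R_m(x)=z_m$. For $q=1$, $R_1$ is Newton's method and $R_2$ is Jarratt's.

**Theorem 3** *Let $\rho=1+(2m-1)/q$, and assume (1) and $\mathcal C(\rho,q)$ in the direction $d$. Then $R_m(x)-\alpha=O(e^\rho)$ for $h\in K$, and the shifted iteration with $T=R_m$ has order $\rho$. For $q=1$ this order is $2m$.*

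**Proof:** Write $\gamma_j(c;\alpha)=\alpha+ec^qw_j(c)$. Then $\deg w_j<j$, $w_j(1)=h/e$ and $\gamma_j(c_i;\alpha)=y_i$ for $i\le j$. We prove by induction that $w_j^{(k)}=O(\varepsilon^k)$ for $k\ge1$. This is clear for $j=1$.

Assume it for $j$, and put $\Lambda_j=\sum_i\lambda_{ji}$. The matrix multiplying $z_j$ in (12) is
$$-\sum_{i\le j}b_{ji}c_i^{1-q}\Lambda_j'(c_i)F'(y_i).$$
Since $c^{1-q}\Lambda_j'(c)$ is a polynomial of degree less than $j$,
$$\sum_ib_{ji}c_i^{1-q}\Lambda_j'(c_i)=\int_0^1\Lambda_j'(c)\,dc=1.$$
By Lemma 2 the matrix is $-F'(x)+O(\varepsilon)$, so it has a bounded inverse. By (9) with $r=j$, the point $\alpha$ satisfies (12) up to $O(e\varepsilon^j)$. Hence $z_j-\alpha=O(e\varepsilon^j)$.

If $j<m$, it follows that $y_{j+1}=\gamma_j(c_{j+1};\alpha)+O(e\varepsilon^j)$. Therefore
$$w_{j+1}(c)-w_j(c)=a\prod_{i\le j}(c-c_i)$$
for a vector $a=O(\varepsilon^j)$, which completes the induction.

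For $j=m$ we may take $r=2m-1$ in (9). This gives $z_m-\alpha=O(e\varepsilon^{2m-1})$, and Lemma 1 applies. $\square$

## 3 Computational efficiency

The shifts cost $O(n)$ operations per iteration and one initial value of $F$. Table 1 compares the methods for $q=1$, where $a_0$ and $a_1$ count function values and Jacobians per iteration.

| Method | Hypothesis | $a_0$ | $a_1$ | $\rho$ | $\rho^{1/(a_0+a_1)}$ |
|---|---|---|---|---|---|
| Newton | $\mathcal C(2,1)$ | 1 | 1 | 2 | 1.414 |
| $T_4$ | $\mathcal C(4,1)$ | 1 | 2 | 4 | 1.587 |
| $T_6$ | $\mathcal C(4,1)$, $P_0$ linear | 2 | 2 | 6 | 1.565 |
| $T_5$ | $\mathcal C(4,1)$ | 2 | 2 | 5 | 1.495 |
| $R_3$ | $\mathcal C(6,1)$ | 1 | 3 | 6 | 1.565 |

Table 1: Orders and efficiency per evaluation of the shifted iterations.

Polynomial weights, as used in [5] for smooth systems, are also admissible. With $G_s=I-\frac34E+\frac98E^2$ and $G_t=H(I-\frac32E)$, the steps $T_4$, $T_5$ and $T_6$ need a single LU factorization.

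We now examine whether the orders can be improved. Call a family of systems *uniform* if it satisfies $\mathcal C(p,q)$ with common $d$, $\delta$ and number of terms, and with common bounds for the remainders, for $(P_0')^{-1}$ and for the derivatives of the $P_j$. Our one-step estimates hold with common constants on such a family.

**Theorem 4** *Consider a deterministic step that evaluates only in the unit ball and is of one of the following types.*

*(a) It uses $F(x)$, $F'(x)$ and $m-1$ further Jacobians at adaptively chosen points. Here $n\ge2$ and $p=\rho=1+(2m-1)/q$.*

*(b) It uses $F(x)$, $F'(x)$, $F'(y)$, with $y$ as in (4), and then one value of $F$ at any point. Here $n\ge3$, $q=1$, $p\ge4$ is arbitrary and $\rho=5$.*

*There are a uniform family and a constant $\kappa>0$ with the following property. For every small $a>0$, some member and some $x\in\alpha+K$, with $a/2\le\|x-\alpha\|\le2a$, give an error at least $\kappa a^\rho$.*

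**Proof:** Extra coordinates are handled by adding identity equations. Let $d$ be the first coordinate vector and $x=ad$. It suffices to find two systems that give the same answers and whose roots are at least $2\kappa a^\rho$ apart.

(a) Use coordinates $(\xi,\zeta)$. Run the step on the identity map, and let $\xi_2,\dots,\xi_m$ be the first coordinates of the further points. Put
$$g(\xi)=\int_a^\xi\left(|t|^{1/q}-a^{1/q}\right)\prod_{i=2}^m\left(|t|^{1/q}-|\xi_i|^{1/q}\right)^2dt.$$
The system $(\xi,\zeta-g(\xi))$ gives the same answers as the identity, and its root is $(0,g(0))$. For $\xi>0$, the difference $g(\xi)-g(0)$ is a combination of the powers $\xi^{1+j/q}$, $0\le j<2m$, with bounded coefficients. So the family is uniform. Also $g(0)=O(a^{1+1/q})$, so $x\in\alpha+K$.

With $\theta_i=(|\xi_i|/a)^{1/q}$,
$$g(0)=qa^\rho\int_0^1c^{q-1}(1-c)\prod_{i=2}^m(c-\theta_i)^2\,dc.$$
The integral is the squared weighted norm of a monic polynomial of degree $m-1$. It therefore has a positive lower bound depending only on $m$ and $q$.

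(b) Use coordinates $(\xi,\eta,\zeta)$. For $\sigma=\pm1$ define
$$\pi_3=\xi(\xi-a)^2,\qquad \pi_4=(\xi-a)^2(\xi-a/3)^2,$$
$$\omega=\eta-\sigma\pi_4,\qquad \phi=\sqrt{\xi^2+\omega^2}-\xi.$$
Consider the systems $F=(\xi,\omega,\zeta+g)$, where either $g=0$ or
$$g=b_1\phi+b_2\pi_3+(a+b_3\xi)\pi_4$$
with bounded coefficients $b_i$. The root is $(0,\sigma a^4/9,0)$ in the first case and $(0,\sigma a^4/9,-a^5/9)$ in the second.

The map $F(\alpha+tw)$, $t\ge0$, extends analytically near $(t,w)=(0,d)$, uniformly in the parameters. The Jacobians are unit lower triangular and locally bounded. Thus the family is uniform.

Every member gives $F(x)=x$, $y=x/3$ and $F'(x)=F'(y)=I$. So the last point $z$ is the same for all members. Let $\xi$ be its first coordinate. We arrange that $g(z)=0$ using one bounded coefficient, and set the other two to zero.

- If $|\xi|\ge a/6$, take $b_3=-a/\xi$.
- If $a^3\le|\xi|<a/6$, then $|\pi_3(\xi)|\ge a^5/2$ and $a\pi_4(\xi)=O(a^5)$, so we can use $b_2$.
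- If $|\xi|<a^3$, choose $\sigma$ so that $|\omega(z)|\ge\pi_4(\xi)\ge a^4/10$. Then $\phi(z)\ge\sqrt{a^6+a^8/100}-a^3\ge a^5/300$, so we can use $b_1$.

This system and the one with $g=0$ and the same $\sigma$ give identical answers. Their roots are $a^5/9$ apart. $\square$

## 4 Examples

We call $\alpha$ a *regular root* if $F$ is Lipschitz near $\alpha$ and the matrices $F'(x)$ have uniformly bounded inverses there. When $F'(x)$ is the Jacobian at the points of differentiability, this is the usual hypothesis of [9] that all limiting Jacobians at $\alpha$ be nonsingular.

A system is *piecewise $C^p$* if it is continuous and takes, at each point, the value of one of finitely many $C^p$ maps $F_i$. Then $F'(x)$ may be any $F_i'(x)$ with $F_i(x)=F(x)$.

A system is *composite* if it is obtained from the coordinates by finitely many operations of the following kinds:

- composition with an analytic function;
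- the Euclidean norm, and hence absolute values, maxima and minima;
- the ordered eigenvalues of a symmetric matrix;
- projection onto a second-order cone or the positive semidefinite cone.

For composite and subanalytic systems, $F'(x)$ is the Jacobian where it exists. In the directions found below, the methods never request it elsewhere.

**Theorem 5** *Let $\alpha$ be a regular root. In each of the following cases (1) holds, and the stated condition holds for almost every unit vector $d$.*

*(a) If $F$ is piecewise $C^p$, with $p\ge2$ an integer, then $\mathcal C(p,1)$ holds with $P_0$ linear.*

*(b) If $F$ is composite, then $\mathcal C(p,1)$ holds for every $p\ge2$.*

*(c) If $F$ is subanalytic, there is an integer $q$ such that $\mathcal C(p,q)$ holds for every $p\ge1+1/q$.*

**Proof:** We first establish (2) in each case.

(a) Discard the pieces that do not vanish at $\alpha$. Let $\tau_i$ be the Taylor polynomial of $F_i(\alpha+h)$ of degree $p-1$. When $\tau_i\ne\tau_j$, let $Q_{ij}$ be the lowest nonzero homogeneous part of $\tau_i-\tau_j$. Almost every $d$ satisfies $Q_{ij}(d)\ne0$ for all such pairs.

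On a sufficiently short and narrow cone about such a $d$, we have $F_i\ne F_j$ at every point whenever $\tau_i\ne\tau_j$. For each polynomial $\tau$, consider the points of this cone at which some piece with $\tau_i=\tau$ is active. These finitely many sets are relatively closed and disjoint, and they cover a connected set. So only one $\tau$ occurs, and (2) holds with $P=\tau$.

(b) Call $d$ *good* for a function of $(t,w)$, $t\ge0$, if the function extends analytically near $(0,d)$. Good vectors form an open set. We claim that almost every $d$ is good for $F(\alpha+tw)$. It suffices to show that each operation loses only a null set near each good vector. This is clear for analytic compositions.

Let $b(t,w)$ be an analytic vector that is not identically zero. Write $b=t^k\tilde b$ with $\tilde b(0,\cdot)\not\equiv0$. Wherever $\tilde b(0,d)\ne0$, which is almost everywhere, both $\|b\|=t^k\|\tilde b\|$ and $b/\|b\|=\tilde b/\|\tilde b\|$ extend analytically. This covers norms. It also covers the projection of $(a,b)$ onto the second-order cone, which is
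$$\frac12\sum_\pm\max(a\pm\|b\|,0)\,\left(1,\pm b/\|b\|\right).$$
The case $b\equiv0$ is immediate.

An analytic symmetric matrix $S(t,w)$ has an analytic orthogonal diagonalization near $(0,d)$ for almost every $d$. We prove this by induction on its size, following Rellich [15]. Subtract a multiple of $I$ to make $S$ traceless. If the result is not identically zero, write it as $t^k\tilde S$ with $\tilde S(0,\cdot)\not\equiv0$. For almost every $d$, the matrix $\tilde S(0,d)$ is nonzero and traceless, so it has at least two distinct eigenvalues. Riesz projections and the Gram–Schmidt process then split $\tilde S$ analytically into smaller symmetric blocks, to which the induction applies.

Ordered eigenvalues and the semidefinite projection are obtained from this diagonalization by maxima and minima. The claim follows.

(c) We use Puiseux's theorem with parameters [16], in the following form, which is a consequence of the preparation theorem [17]. Let $g$ be a bounded, globally subanalytic function on $(0,t_0)\times U$, with $U$ open. Then there is an integer $q$ such that $g(t^q,w)$ extends analytically near $(0,d)$ for all $d\in U$ outside a set of lower dimension. We apply it to $F(\alpha+tw)$ on $U=\{1/2<\|w\|<2\}$.

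In (b), with $q=1$, and in (c), the good vectors are invariant under positive scaling, so almost every unit vector is good. Near $(0,d)$ we have a convergent series
$$F(\alpha+t^qw)=\sum_{l\ge0}t^la_l(w).$$
The Lipschitz condition forces $a_l=0$ for $l<q$. Replacing $(t,w)$ by $(t/\sigma,\sigma^qw)$ shows that $a_l$ is homogeneous of degree $l/q$. Put $P_j=a_{q+j}$. Truncating the series and its derivative with respect to $w$ gives (2).

In all three cases, $P_0'(d)=\lim_{t\to0^+}F'(\alpha+td)$. If $M$ bounds the inverses of the matrices $F'(x)$, then $P_0'(d)$ is invertible and
$$\|P_0(d)\|=\|P_0'(d)d\|\ge1/M.$$

Finally, let $\ell$ be a Lipschitz constant of $F$. Choose finitely many of these directions that form a $1/(4M\ell)$-net of the unit sphere. For small $t>0$, we have $\|F(\alpha+td)\|\ge t/(2M)$ on the net, and hence $\|F(\alpha+td)\|\ge t/(4M)$ on the whole sphere. This is (1). $\square$

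Thus $d$ can be drawn once at random. For instance, consider the complementarity problem $x\ge0$, $f(x)\ge0$, $x^Tf(x)=0$ at a solution that is a regular root of the chosen reformulation. Strict complementarity is not required.

- If $f$ is $C^4$, the system $\min(x_i,f_i(x))=0$ is solved with order four by $T_4$ and order six by $T_6$.
- If $f$ is analytic, the Fischer–Burmeister system $\sqrt{x_i^2+f_i(x)^2}-x_i-f_i(x)=0$ is solved with order four by $T_4$ and order six by $R_3$.

We finish with two exact computations. In both, $E^3=0$, so all the weights (5) give the same result.

First take $F=(\xi,\ \eta-\xi^2,\ \zeta-\sqrt{\xi^2+\eta^2})$, which is not differentiable at its root $0$, and $x=(a,0,a)$ with $a>0$. Then $v=(a,a^2,a)$, and Newton's step gives $(0,-a^2,0)$. The nonzero entries of $E$ are
$$E_{21}=\frac{4a}3,\qquad E_{31}=1-\frac1{\sqrt{1+4a^2}},\qquad E_{32}=\frac{2a}{\sqrt{1+4a^2}}.$$
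Therefore
$$T_4(x)=\left(0,\ 0,\ \frac{3a}4\Big(1-\frac{1+2a^2}{\sqrt{1+4a^2}}\Big)\right)=O(a^5).$$
The cubic terms produced by the nonlinear leading part cancel, as Theorem 1 requires.

Now take $F=(\xi,\ \eta-\xi^2,\ \zeta-|\eta|)$ and $x=(a,a^2/2,0)$. Here $v=(a,\frac32a^2,a^2)$, and $y$ lies on the other side of the plane $\eta=0$. We find $E_{21}=E_{31}=4a/3$, $E_{32}=2$ and
$$T_4(x)=(0,0,-\tfrac34a^2).$$
So the unshifted family does not have order four on a full neighborhood of this root. The shift keeps the iterates away from such exceptional directions.

## 6 Conclusions

The fourth order family of [1] does not need differentiability at the root. With a shift of negligible cost, it keeps order four, with the same three evaluations, at regular roots of piecewise $C^4$ and composite systems. The sixth order family extends to the piecewise $C^4$ case. For composite systems, a second function value gives order five, while a third Jacobian gives order six.

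The results are local and assume exact arithmetic. The direction must avoid a null set. The exact Q-order estimate needs a sufficiently large constant $L$, and the parameter-free choice adds a logarithmic factor to it. Fractional exponents require knowledge of $q$. Theorem 4 concerns uniform estimates for steps of the stated types; we have not determined whether another arrangement of two values and two Jacobians can exceed order five on composite systems.

## References

[1] J. L. Hueso, E. Martínez, C. Teruel, *Convergence, efficiency and dynamics of new fourth and sixth order families of iterative methods for nonlinear systems*, J. Comput. Appl. Math. **275** (2015) 412-420.

[2] P. Jarratt, *Some fourth order multipoint iterative methods for solving equations*, Math. Comp. **20** (1966) 434-437.

[3] R. P. Brent, *A class of optimal-order zero-finding methods using derivative evaluations*, in: Analytic Computational Complexity, Academic Press (1976) 59-73.

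[4] J. R. Sharma, R. K. Guha, R. Sharma, *An efficient fourth order weighted-Newton method for systems of nonlinear equations*, Numer. Algorithms **62** (2013) 307-323.

[5] J. R. Sharma, H. Arora, *Efficient Jarratt-like methods for solving systems of nonlinear equations*, Calcolo **51** (2014) 193-210.

[6] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660 (2026).

[7] M. Kojima, S. Shindo, *Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations*, J. Oper. Res. Soc. Japan **29** (1986) 352-375.

[8] L. Qi, J. Sun, *A nonsmooth version of Newton's method*, Math. Program. **58** (1993) 353-367.

[9] L. Qi, *Convergence analysis of some algorithms for solving nonsmooth equations*, Math. Oper. Res. **18** (1993) 227-244.

[10] D. Sun, J. Sun, *Semismooth matrix-valued functions*, Math. Oper. Res. **27** (2002) 150-169.

[11] J. Bolte, A. Daniilidis, A. Lewis, *Tame functions are semismooth*, Math. Program. **117** (2009) 5-19.

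[12] J. Stoer, M. Wechs, S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Math. Oper. Res. **23** (1998) 832-862.

[13] A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math. **35** (1980) 95-111.

[14] C. T. Kelley, R. Suresh, *A new acceleration method for Newton's method at singular points*, SIAM J. Numer. Anal. **20** (1983) 1001-1009.

[15] F. Rellich, *Störungstheorie der Spektralzerlegung I*, Math. Ann. **113** (1937) 600-619.

[16] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math. **32** (1984) 555-560.

[17] J.-M. Lion, J.-P. Rolin, *Théorème de préparation pour les fonctions logarithmico-exponentielles*, Ann. Inst. Fourier **47** (1997) 859-884.
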